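\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{Short proofs of the representation theorems for increasing
co-radiant set-valued mappings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give short, self-contained proofs of the two theorems of
Jord\'{a}n and Mart\'{\i}nez-Legaz that represent increasing co-radiant
set-valued mappings with normal values as intersections of elementary
mappings. Both follow from one scaling inclusion. In the compact-valued case
the separating elementary mapping is written down explicitly, so that support
functions, the Maximum Theorem and the representation theorem for
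single-valued functions are no longer needed.
\end{abstract}

\section{Introduction}

In this note we simplify the proofs of the two main results of Jord\'{a}n and
Mart\'{\i}nez-Legaz \cite{JM}. These results concern increasing co-radiant
mappings from $\R_{+}^{n}$ into $\R_{+}^{m}$ with normal values, which in
economic terms are technologies with free disposal and nonincreasing returns
to scale. The first one \cite[Theorem 34]{JM} represents such mappings with a
closed graph by means of complements of translated cones. The second one
\cite[Theorem 38]{JM} represents the upper semicontinuous ones with compact
values by means of inequalities built from min-type and max-type functions.
We prove both with the same hypotheses and the same elementary mappings, and
we use no result beyond elementary topology.

The main simplification is in the second theorem. The argument in \cite{JM},
the only earlier one we know of, describes each value of the mapping by its
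support function, applies the Maximum Theorem to the resulting scalar
functions, represents each of them by a theorem of Mart\'{\i}nez-Legaz,
Rubinov and Schaible \cite{MRS}, and then reassembles the mapping. Its
converse part quotes two results on intersections of upper semicontinuous
mappings. We use none of these tools. Given a point outside the graph, we move
it slightly to a point $(a,b)$ that is still outside, and the reciprocals of
the coordinates of $a$ and $b$, times a common constant, are the coefficients
of a separating elementary mapping. This also avoids a gap in the reassembling
step, which we explain after the proof. For the first theorem the gain is more
modest. We keep the cone computations of \cite[Lemma 31 and Theorem 34]{JM}
(the lemma is credited there to Zaffaroni), but we obtain both implications
from a single identity. Thus the proof needs neither the convexity and
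openness properties of the cones nor any property of the elementary mappings.

The ingredients are familiar from monotonic analysis. Separating a point from
a normal set by a min-type function is a standard device; see Rubinov and
Glover \cite{RG} and Rubinov \cite{Rubinov}. So is estimating an increasing
co-radiant function from its value at one point; see \cite{Rubinov, MRS, DMR}.
The set-valued form of that estimate occurs in \cite[proofs of Propositions 14
and 20]{JM}, where it serves to study domains and boundedness. Our observation
is that it yields the representation theorems as well.

Section 2 recalls the sets and functions involved. Section 3 gives the
definitions for set-valued mappings and the scaling inclusion. The two
theorems are proved in Section 4. Statement numbers from \cite{JM}, and our
comments on its proofs, refer to the arXiv version; we have not compared it
with the journal version.

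\bigskip

\textbf{Notations}

\bigskip

Vectors are ordered componentwise. We write $\R_{+}^{p}$ and $\R_{++}^{p}$ for
the sets of vectors with nonnegative and with positive components, $e_{i}$ for
the unit vectors, and $\mathbf{1}:=(1,\dots ,1)$. For $b\in \R_{+}^{p}$ we set
$I_{+}(b):=\{i:b_{i}>0\}$. If $c>0$, then $c/b$ is the vector whose $i$-th
component is $c/b_{i}$ for $i\in I_{+}(b)$ and $0$ otherwise. The maximum norm
is $\Vert \cdot \Vert _{\infty }$, and $d_{\infty }(z,A)$ is the corresponding
distance from a point to a set. The graph of
$F:\R_{+}^{n}\rightrightarrows \R_{+}^{m}$ is the subset
$gr(F):=\{(x,y):y\in F(x)\}$ of $P:=\R_{+}^{n}\times \R_{+}^{m}$.
Intersections and inclusions of mappings are understood pointwise.

\section{Preliminaries}

We need two kinds of subsets of an orthant.

\begin{definition}
(see \cite{Rubinov}). A set $C\subset \R_{+}^{p}$ is \textbf{normal} if it
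contains $[0,y]:=\{b:0\leq b\leq y\}$ whenever it contains $y$. It is
\textbf{radiant} if it is nonempty and $tC\subset C$ for all $t\in (0,1]$.
\end{definition}

Nonempty normal sets contain the origin, and so do closed radiant sets.

For $\ell \in \R_{+}^{m}\setminus \{0\}$, $k\in \R_{+}^{n}$ and $c\in \R_{+}$,
we consider the min-type function on $\R_{+}^{m}$ and the max-type function on
$\R_{+}^{n}$ given by
\begin{equation*}
\langle \ell ,y\rangle :=\min_{j\in I_{+}(\ell )}\ell _{j}y_{j},\qquad
h_{k,c}^{+}(x):=\max \{k_{1}x_{1},\dots ,k_{n}x_{n},c\}.
\end{equation*}
Both are continuous and increasing. The first is positively homogeneous, and
the second satisfies $h_{k,c}^{+}(tx)\geq t\,h_{k,c}^{+}(x)$ for
$t\in (0,1]$.

\section{A Scaling Inclusion for ICR Mappings}

The following terminology is that of \cite{JM}.

\begin{definition}
A mapping $F:\R_{+}^{n}\rightrightarrows \R_{+}^{m}$ is

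\begin{itemize}
\item[(i)] \textbf{increasing} if $F(u)\subset F(x)$ whenever $u\leq x$;

\item[(ii)] \textbf{co-radiant} if $gr(F)\neq \emptyset $ and
$tF(x)\subset F(tx)$ for all $x$ and all $t\in (0,1]$, in other words, if
$gr(F)$ is radiant;

\item[(iii)] \textbf{ICR} if it is increasing and co-radiant;

\item[(iv)] \textbf{upper semicontinuous (u.s.c.)} if, for every $x$ and every
set $V\supset F(x)$ open in $\R_{+}^{m}$, one has $F(u)\subset V$ for all
$u\in \R_{+}^{n}$ close enough to $x$.
\end{itemize}
\end{definition}

The next lemma is the only auxiliary result we need.

\begin{lemma}
\label{scaling}Let $F$ be ICR with normal values, let $u,a\in \R_{+}^{n}$ and
$t\geq 1$ satisfy $u\leq ta$, and let $v\in F(u)$. Then
$[0,v/t]\subset F(a)$.
\end{lemma}

\begin{proof}
We have $v/t\in F(u/t)\subset F(a)$, and $F(a)$ is normal.
\end{proof}

\section{Representations by Elementary Mappings}

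We begin with mappings whose graph is closed. As in \cite{JM}, let
$\mathcal{A}$ consist of the closed radiant sets $A\subset P$ that satisfy
\begin{equation*}
A+(\R_{+}^{n}\times \{0\})=A\qquad \text{and}\qquad
\bigl(A+(\{0\}\times (-\R_{+}^{m}))\bigr)\cap P=A.
\end{equation*}
The first equality says that the mapping with graph $A$ is increasing, and the
second says that its values are normal. Hence $\mathcal{A}$ is exactly the
class of closed graphs of ICR mappings with normal values.

Let $A\in \mathcal{A}$ and $z\in P\setminus A$. Then $z\neq 0$ and
$r:=d_{\infty }(z,A)>0$. Set $D:=(-\R_{+}^{n})\times \R_{+}^{m}$ and
\begin{equation*}
K_{A,z}:=\Bigl\{\sum_{i=1}^{n+m}\lambda _{i}(z+re_{i}):
\lambda \in \R_{+}^{n+m},\ I_{+}(z)\subset I_{+}(\lambda )\Bigr\}\cup \{0\}.
\end{equation*}
The elementary mapping $E_{A,z}:\R_{+}^{n}\rightrightarrows \R_{+}^{m}$ of
\cite{JM} is given by
\begin{equation*}
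gr(E_{A,z}):=P\setminus \bigl(z+(K_{A,z}\setminus \{0\})+D\bigr).
\end{equation*}

\begin{theorem}
\label{first}\cite[Theorem 34]{JM} For
$F:\R_{+}^{n}\rightrightarrows \R_{+}^{m}$, the following are equivalent:

\begin{itemize}
\item[(i)] $F$ is ICR, its values are normal and its graph is closed.

\item[(ii)] $F=\bigcap_{z\in P\setminus A}E_{A,z}$ for some
$A\in \mathcal{A}$.
\end{itemize}

\noindent In this case (ii) holds with $A=gr(F)$.
\end{theorem}

\begin{proof}
Since (i) means that $gr(F)\in \mathcal{A}$, all the assertions follow from
the identity
\begin{equation}
A=\bigcap_{z\in P\setminus A}gr(E_{A,z})\qquad \text{for every }
A\in \mathcal{A},  \label{identity}
\end{equation}
in which the intersection of the empty family is $P$.

To prove $\subset $, suppose that some $(u,v)\in A$ lies outside some
$gr(E_{A,z})$. Then, for some $\lambda \in \R_{+}^{n+m}$,
\begin{equation}
(u,v)\in tz+r\lambda +D,\qquad \text{where }t=1+\sum\nolimits_{i}\lambda _{i}.
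\label{outside}
\end{equation}
With $(a,b):=z+r\lambda /t\in P$, this reads $u\leq ta$ and $b\leq v/t$. Lemma
\ref{scaling}, applied to the mapping with graph $A$, gives $(a,b)\in A$. This
is impossible, because $\Vert (a,b)-z\Vert _{\infty }=r\Vert \lambda
\Vert _{\infty }/t<r$.

To prove $\supset $, let $w\in P\setminus A$. As $A$ is closed,
$w=z+\epsilon z$ for some $z\in P\setminus A$ and $\epsilon >0$. The choice
$\lambda :=\epsilon z/(r+\sum_{i}z_{i})$ shows that
$\epsilon z\in K_{A,z}\setminus \{0\}$. Hence $w\notin gr(E_{A,z})$, and
(\ref{identity}) is proved.
\end{proof}

\bigskip

We now turn to mappings with compact values. For
$\ell \in \R_{+}^{m}\setminus \{0\}$, $k\in \R_{+}^{n}$ and $c\in \R_{+}$, the
second kind of elementary mapping in \cite{JM} is
\begin{equation*}
\Delta _{\ell ,k,c}(x):=\bigl\{y\in \R_{+}^{m}:\max \{\Vert y\Vert _{\infty },
\langle \ell ,y\rangle \}\leq h_{k,c}^{+}(x)\bigr\}.
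\end{equation*}

\begin{theorem}
\label{second}\cite[Theorem 38]{JM} For
$F:\R_{+}^{n}\rightrightarrows \R_{+}^{m}$, the following are equivalent:

\begin{itemize}
\item[(i)] $F$ is ICR and u.s.c., and its values are nonempty, compact and
normal.

\item[(ii)] $F=\bigcap_{(\ell ,k,c)\in T}\Delta _{\ell ,k,c}$ for some
nonempty $T\subset (\R_{+}^{m}\setminus \{0\})\times \R_{+}^{n}\times \R_{+}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) $\Rightarrow $ (ii). Let $(x,y)\in P\setminus gr(F)$. Such points exist
because the values of $F$ are bounded, and $y\neq 0$ because $0\in F(x)$.
Since $F(x)$ is closed, $b:=sy\notin F(x)$ for some $s\in (0,1)$. Upper
semicontinuity, with $V:=\R_{+}^{m}\setminus \{b\}$, gives $\epsilon >0$ such
that $b\notin F(a)$ for $a:=x+\epsilon \mathbf{1}\in \R_{++}^{n}$. Choose
$c>0$ with $F(a)\subset [0,c]^{m}$, and set
\begin{equation*}
\ell :=c/b,\qquad k:=c/a.
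\end{equation*}
Then $\langle \ell ,y\rangle =c/s>c=h_{k,c}^{+}(x)$, so
$y\notin \Delta _{\ell ,k,c}(x)$.

On the other hand, $F\subset \Delta _{\ell ,k,c}$. Indeed, let $v\in F(u)$ and
\begin{equation*}
t:=\max \{u_{1}/a_{1},\dots ,u_{n}/a_{n},1\},
\end{equation*}
so that $h_{k,c}^{+}(u)=ct$. Lemma \ref{scaling} gives $[0,v/t]\subset F(a)$.
Hence $\Vert v\Vert _{\infty }\leq ct$ and, since $b\notin F(a)$, there is an
index $j$ with $v_{j}<tb_{j}$. Necessarily $b_{j}>0$, and therefore
$\langle \ell ,v\rangle \leq cv_{j}/b_{j}<ct$. Thus
$v\in \Delta _{\ell ,k,c}(u)$. Consequently (ii) holds for the set $T$ of the
triples obtained in this way from all the points $(x,y)\in P\setminus gr(F)$.

(ii) $\Rightarrow $ (i). Each function
$y\mapsto \max \{\Vert y\Vert _{\infty },\langle \ell ,y\rangle \}$ is
continuous, increasing, positively homogeneous and not smaller than the norm.
As $T\neq \emptyset $, the values of $F$ are therefore compact and normal, and
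they contain $0$. Since each $h_{k,c}^{+}$ is increasing and satisfies
$h_{k,c}^{+}(tx)\geq t\,h_{k,c}^{+}(x)$ for $t\in (0,1]$, the mapping $F$ is
ICR. Since each $h_{k,c}^{+}$ is also continuous,
\begin{equation*}
F(x)=\bigcap_{\epsilon >0}F(x+\epsilon \mathbf{1}).
\end{equation*}
If $V\supset F(x)$ is open, the nested compact sets
$F(x+\epsilon \mathbf{1})\setminus V$ thus have empty intersection, so one of
them is empty. For that $\epsilon $ we get
$F(u)\subset F(x+\epsilon \mathbf{1})\subset V$ whenever
$\Vert u-x\Vert _{\infty }<\epsilon $. Hence $F$ is u.s.c.
\end{proof}

\bigskip

Both proofs are now complete. We close with two remarks, neither of which was
used above.

\medskip

\noindent \textbf{Remark 1.} The common factor $c$ in the proof of Theorem
\ref{second} matters. The index set proposed in \cite{JM} contains, for every
$\ell \neq 0$, triples $(\ell ,k,c)$ over which the infimum of
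$h_{k,c}^{+}(x)$ equals $\max_{v\in F(x)}\langle \ell ,v\rangle $. A point $y$
lying in all the corresponding sets $\Delta _{\ell ,k,c}(x)$ therefore
satisfies $\Vert y\Vert _{\infty }\leq \max_{v\in F(x)}\langle \ell ,v\rangle$
for every $\ell \neq 0$, and letting $\ell \rightarrow 0$ gives $y=0$. So that
index set represents $F$ only when $F\equiv \{0\}$. Multiplying a triple by a
large constant relaxes the bound on $\Vert y\Vert _{\infty }$ without changing
the constraint on $\langle \ell ,y\rangle $, and this is what our choice of
$c$ does.

\medskip

\noindent \textbf{Remark 2.} Each $\Delta _{\ell ,k,c}$ belongs to the class
it helps to generate, as one sees by taking $T$ to be a singleton. The same is
true of $E_{A,z}$ \cite[Proposition 33]{JM}, and this can be read off from a
formula. Write $z=(x,y)$, where $y\neq 0$ because
$\R_{+}^{n}\times \{0\}\subset A$. Then
\begin{equation*}
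E_{A,z}(u)=\{v\in \R_{+}^{m}:\langle 1/y,v\rangle \leq g(u)\},\qquad
g(u):=\max_{S\subset \{1,\dots ,n\}}
\frac{r+\sum_{i\in S}u_{i}}{r+\sum_{i\in S}x_{i}}.
\end{equation*}
To check this, note that $g(u)<t$ is equivalent to
$\sum_{i}\max \{u_{i}-tx_{i},0\}<r(t-1)$. If $v\notin E_{A,z}(u)$, then
(\ref{outside}) holds for some $\lambda =(\alpha ,\beta )$ with $\beta $
positive on $I_{+}(y)$, whence $g(u)<t<\langle 1/y,v\rangle $. Conversely,
given $t$ with $g(u)<t<\langle 1/y,v\rangle $, take $\beta :=\delta y$ with
$\delta >0$ small, and then numbers $\alpha _{i}>\max \{u_{i}-tx_{i},0\}/r$
such that the components of $\lambda :=(\alpha ,\beta )$ add up to $t-1$. Then
$I_{+}(z)\subset I_{+}(\lambda )$ and (\ref{outside}) holds, so
$v\notin E_{A,z}(u)$. Since $g$ is continuous and increasing, and
$g(tu)\geq tg(u)$ for $t\in (0,1]$, the mapping $E_{A,z}$ is ICR with normal
values and a closed graph.

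\end{document}
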